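\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bN}{\mathbb N}
\newcommand{\bK}{\mathbb K}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\om}{\omega}
\newcommand{\ep}{\epsilon}
\newcommand{\f}{\varphi}
\newcommand{\pa}{\partial}

\title{Null-controllability for the plate equation with structural damping.\\
Finite dimensional control and the minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the Dirichlet Laplacian on a bounded $C^2$ domain or a rectangle $\Omega\subset\bR^2$. We ask when all finite energy solutions of
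$$u_{tt}+A^2u+\rho A^\al u_t=f^1(t)h^1(x)+\dots+f^m(t)h^m(x)$$
can be brought to rest by the scalar controls $f^j$. Suppose $\al\in(1/2,1)$ and $\rho>0$ avoids a discrete set. We introduce an explicit index $c_m\in[0,\infty]$, computed from every $m$-th neighbour of each eigenvalue, and prove that some choice of $m$ profiles gives null controllability in some time if and only if $c_m<\infty$. For smooth Gaussian random profiles supported in arbitrarily small patches, the minimal time is almost surely
$$|\Omega|/(2m)+c_m .$$
The same formula holds for one point force at almost every position, and for $m$ point forces at almost all positions on a Diophantine rectangle. The index vanishes for these rectangles, and almost surely for a random deformation of any smooth domain. No profiles give a time below $|\Omega|/(2m)$. Finitely many controls never suffice if $\al\in[1,2]$, or in dimension three or more. The main step is a sharp asymptotic formula for the norms of the functions biorthogonal to a family of vector exponentials which need not be separated and has positive density.
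\end{abstract}

\section{Introduction}

Let $\Omega\subset\bR^2$ be a bounded connected domain with $C^2$ boundary, or a rectangle, and let $|\Omega|$ be its area. Let $A=-\Delta$, with operator domain $H^2(\Omega)\cap H_0^1(\Omega)$. Its eigenvalues, repeated according to multiplicity, are $\mu_1\le\mu_2\le\dots$, and $\{\f_n\}$ is a real orthonormal basis of eigenfunctions. We write $X^p=Dom(A^{p/2})$, and $X^{-p}$ for the dual space. We study the hinged plate with structural damping, driven by $m$ scalar controls:
\begin{eqnarray}
u_{tt}+A^2u+\rho A^\al u_t&=&f^1(t)h^1+\dots+f^m(t)h^m,\quad t>0,\label{plate}\\
(u,u_t)|_{t=0}&=&(u^0,u^1)\in X^2\times X^0.\label{init}
\end{eqnarray}
Here $\rho>0$ and $\al\in[0,2]$. The profiles $h^j$ are fixed real elements of some $X^{-p}$, and the equation is solved by Fourier series. In particular, point forces $h^j=\delta_{\xi_j}$ are allowed.

The system is null controllable in time $T$ if for every $(u^0,u^1)$ there are $f^j\in L^2(0,T)$ with $u(T)=u_t(T)=0$. The \emph{minimal time} $T_0\in[0,\infty]$ is the infimum of such $T$.

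For the beam, Avdonin, Edward and Ivanov \cite{AEI} showed that two suitable profiles give $T_0=0$ if $\al<3/2$, and that no finite number suffices if $\al\ge3/2$. We take up the same question for the plate: how many controls are needed, and how much time?

The answer involves the following index. Let $\ga_n=\rho\mu_n^\al/2$, and let $r_{n,1}\le r_{n,2}\le\dots$ be the distances $|\mu_l-\mu_n|$, $l\ne n$. We keep only every $m$-th distance, and set
\begin{equation}\label{cm}
\Gamma_m(n)=\sum_{i\ge1}\log^+\frac1{r_{n,im}},\qquad
c_m=\limsup_{n\to\infty}\frac{\Gamma_m(n)}{\ga_n}.
\end{equation}
If some eigenvalue has multiplicity greater than $m$, we set $c_m=\infty$.

We call $\rho$ \emph{nonresonant} if the polynomials $\la^2-\rho\mu^\al\la+\mu^2$, where $\mu$ runs over the distinct eigenvalues, have no double roots and no common roots. For $\al<1$ this holds for all $\rho<2\mu_1^{1-\al}$, and it excludes only finitely many $\rho$ in any bounded interval (see Section \ref{freq}).

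To define typical localized profiles, fix nonnegative functions $\chi_1,\dots,\chi_m\in C_c^\infty(\Omega)$, none identically zero. Their supports may be as small as we like. Set
\begin{equation}\label{gauss}
h^j=\chi_j\sum_{l\ge1}\eta_{jl}\,e^{-\sqrt{\mu_l}}\f_l ,
\end{equation}
where the $\eta_{jl}$ are independent standard Gaussian variables. Almost surely $h^j\in C_c^\infty(\Omega)$.

\begin{thm}\label{main}
Suppose $\al\in(1/2,1)$ and $\rho$ is nonresonant.

A) (Localized profiles.) For every $m\ge1$, the profiles \eqref{gauss} almost surely give
$$T_0=\frac{|\Omega|}{2m}+c_m.$$

B) (One point force.) Let $m=1$ and $h^1=\delta_\xi$. For almost every $\xi\in\Omega$,
$$T_0=\frac{|\Omega|}{2}+c_1.$$

C) (Several point forces.) Let $\Omega=(0,L_1)\times(0,L_2)$, where $L_1^2/L_2^2$ is irrational and not a Liouville number. Let $m\ge1$ and $h^j=\delta_{\xi_j}$. Then $c_m=0$, and for almost every $(\xi_1,\dots,\xi_m)\in\Omega^m$,
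$$T_0=\frac{|\Omega|}{2m}.$$
\end{thm}

Parts A and B make no assumption on the spectrum. The next theorem gives the obstructions which hold for all profiles.

\begin{thm}\label{neg}
Let $h^1,\dots,h^m$ be arbitrary profiles.

A) If $\al\in[0,1)$ and $T<|\Omega|/(2m)$, then some state $(0,\f_n)$ cannot be steered to zero in time $T$.

B) The same conclusion holds for every $T>0$ if $\al\in[1,2]$. It also holds for every $T>0$ and $\al\in[0,2]$ if $\Omega$ is replaced by a bounded $C^2$ domain of dimension at least three.

C) If $\al\in(1/2,1)$ and $\rho$ is nonresonant, then $T_0\ge c_m/m$.
\end{thm}

\begin{cor}\label{cor}
Suppose $\al\in(1/2,1)$ and $\rho$ is nonresonant. There exist $m$ profiles for which the system is null controllable in some time if and only if $c_m<\infty$. If $c_m=0$, the least value of $T_0$ over all choices of $m$ profiles is $|\Omega|/(2m)$, and the profiles \eqref{gauss} attain it almost surely.
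\end{cor}

\begin{remark}
The case $c_m=0$ is typical. In the Appendix we check that it holds almost surely, for all $m$ and all $\al>1/2$, for a small random smooth deformation of any smooth domain. For $\al\in(1/2,1)$ and nonresonant $\rho$, a single point force in almost any position then stops the plate in any time greater than half its area. On the other hand, the square has unbounded multiplicities, so $c_m=\infty$ for all $m$.
\end{remark}

\begin{remark}
By \eqref{cm}, $c_{km}\le c_m/k$. In the setting of Corollary \ref{cor} there is therefore a dichotomy. Either no finite number of controls suffices, or $O(1/T)$ localized controls suffice in each small time $T$. By Theorem \ref{neg}, at least $|\Omega|/(2T)$ are needed.
\end{remark}

For the proof of Theorem \ref{main}, we pass to a moment problem for a family of $\bC^m$-valued exponentials. The minimal time is the growth rate of the biorthogonal functions on the half-line, so this rate has to be computed exactly.

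In \cite{AEI}, the Fourier coefficients of the profiles are chosen so that the vector family splits into two orthogonal scalar families. Localized profiles allow no such choice. Instead we use all splittings at once. The exterior product of the vector exponentials is a sum over the colourings of the frequencies by $m$ colours. Up to a controlled error, the largest term comes from the cyclic colouring, and for the profiles in Theorem \ref{main} there is little cancellation. This evaluates the Gram determinants.

The norm of a biorthogonal function is given by a ratio of two such determinants, but the error in each is far too large for the ratio to be of use. The key step is inequality \eqref{jet}, which divides the error by a large integer. It shows that distant frequencies affect all $m$ directions equally, and this gives the term $|\Omega|/(2m)$. After boundedly many applications so few frequencies remain that the ratio can be taken, and here every $m$-th neighbour appears.

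The next subsection reviews related work. Section \ref{S2} describes the frequencies and estimates the biorthogonal functions. Theorems \ref{main} and \ref{neg} are proved in Sections \ref{S3} and \ref{S4}. Corollary \ref{cor} follows at once from them.

\subsection{Literature review}

With a control $f(x,t)$ distributed over an open set, Miller \cite{Mil} proved null controllability in any time for $\al\in(1/2,3/2)$, in every dimension. Avdonin and Edward treat boundary control of the beam in \cite{AE2}, and of plates on rectangles, product domains and the disk in \cite{AE3}. The controls in these results on plates are infinite dimensional.

The finite dimensional results of \cite{AEI} use separated sequences of frequencies with a counting function $\nu(r)$ such that $\nu(r)/r^2$ is integrable. For a plate $\nu(r)$ grows linearly, and separation is not available.

The closest earlier work on plates is that of Haraux and Jaffard \cite{HJ}. They consider an undamped plate with simple spectrum, and one point force placed off the nodal lines. They show that finite combinations of eigenfunctions can be steered to rest if $T>|\Omega|/2$, and not if $T<|\Omega|/2$. Thus the constant $|\Omega|/2$ is theirs; see also \cite{BCKL} for the Schr\"odinger equation. These results rest on the Beurling--Malliavin theorem, and do not give the bounds on biorthogonal functions needed to control a whole energy space. We know of no published result on null controllability of a plate in the energy space by finitely many scalar controls.

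That condensation of eigenvalues can produce a minimal time was shown by Ammar Khodja, Benabdallah, Gonz\'alez-Burgos and de Teresa \cite{ABGT}. Our $c_1$ is an analogue of their index. Boyer and Morancey \cite{BM} treat non-scalar controls by the block moment method. Both works assume that the exponents lie in a sector around the positive axis and that $\sum1/|\la_k|<\infty$. Both assumptions fail here.

Several tools are borrowed. Blaschke--Potapov products are standard in the theory of vector exponentials, and so is the counting of zeros used for Theorem \ref{neg}, parts A and B; see Avdonin and Ivanov \cite{AI}. Jacob, Partington and Pott \cite{JPP} study null controllability with inputs on the half-line by tangential interpolation. Our return to a finite interval is a compactness argument, in the spirit of \cite{EZ} and \cite{Ol}, combined with Haraux's device for adding finitely many frequencies \cite{Har}. Inequality \eqref{jet} resembles the interpolation determinants of transcendence theory \cite{Lau}. The Appendix is a quantitative form of the generic simplicity theorems of \cite{Mic} and \cite{Uh}.

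\section{Frequency set and biorthogonal functions}\label{S2}

In Sections \ref{S2} and \ref{S3} we assume that $\al\in(1/2,1)$ and that $\rho$ is nonresonant. Constants may depend on $\Omega,\al,\rho,m$ and the profiles, but not on $n$. The product $x\cdot y$ on $\bC^m$ is bilinear.

\subsection{Frequency set}\label{freq}

Let $\bK=\bZ\setminus\{0\}$. The roots of $\la^2-2\ga_n\la+\mu_n^2$ are
$$\la_{\pm n}=\ga_n\pm\sqrt{\ga_n^2-\mu_n^2}.$$
If $\rho<2\mu_n^{1-\al}$, which holds for all large $n$, they are complex conjugate. We then label them so that $\Im\la_n>0$, and we have $\Re\la_{\pm n}=\ga_n$ and $|\la_{\pm n}|=\mu_n$.

A double or common root must therefore be real, so for bounded $\rho$ only finitely many eigenvalues can cause a resonance. A double root determines $\rho$. Subtracting two of the polynomials shows that a common root is $b/\rho$, with $b$ independent of $\rho$, and substitution again determines $\rho$. This justifies the claims on resonance made in the introduction.

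Let $h_k\in\bR^m$ have components $h_k^j=\langle h^j,\f_{|k|}\rangle$. These vectors grow at most polynomially in $k$. If $u=\sum u_n(t)\f_n$, then
\begin{equation}\label{ode}
u_n''+2\ga_nu_n'+\mu_n^2u_n=h_n\cdot f .
\end{equation}
Hence $y_k=u_{|k|}'+\la_{-k}u_{|k|}$ satisfies $y_k'+\la_ky_k=h_k\cdot f$. The map $(u^0,u^1)\mapsto\{y_k(0)\}$ is an isomorphism of $X^2\times X^0$ onto $\ell^2(\bK)$. Put $e_k(t)=h_ke^{-\la_kt}$ and $v(t)=-f(T-t)$. Null controllability in time $T$ means that the moment problem
\begin{equation}\label{moment}
\int_0^Te_k(t)\cdot v(t)\,dt=e^{-\la_kT}y_k,\qquad k\in\bK,
\end{equation}
has a solution $v\in L^2(0,T;\bC^m)$ for every $y\in\ell^2(\bK)$. For real initial data, the real part of a null control is again a null control.

We will use Courant's form of the Weyl law \cite[Ch.~VI]{CH}:
\begin{equation}\label{weyl}
\#\{l:\mu_l\le s\}=\frac{|\Omega|}{4\pi}s+O(\sqrt s\log s).
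\end{equation}
Since $\al<1$, it implies the Blaschke condition $\sum\Re\la_k/(1+|\la_k|^2)<\infty$.

\medskip
\noindent{\bf Notation near the $n$-th frequency.} Fix $\beta$ with $0<\beta<\min(\al-1/2,1-\al)$. For large $n$ we write $\mu=\mu_n$, $\ga=\ga_n$, $r_i=r_{n,i}$ and $\ep=\mu^{\al-1}\log\mu$. By \eqref{weyl},
\begin{equation}\label{nu}
\nu(r):=\#\{i\ge1:r_i\le r\}=\frac{|\Omega|}{2\pi}r+O(\sqrt\mu\log\mu),\qquad 0\le r\le\mu .
\end{equation}
Enumerate $\bN$ as $l_0=n,l_1,l_2,\dots$ so that $|\mu_{l_i}-\mu|=r_i$. Let $K=\nu(\ga\log\mu)=O(\ga\log\mu)$. We call $\{l_0,\dots,l_K\}$ the \emph{window}, and the sets
$$S_{q,Q}=\{l_i:q<i\le Q\},\qquad -1\le q<Q\le K,$$
the \emph{shells}. Note that $K\ep$ and $\sqrt\mu$, even when multiplied by any fixed power of $\log\mu$, are $O(\ga\mu^{-\beta})$. Finally, set
$$\zeta_k=\frac{\la_k-\la_n}{\la_k+\bar\la_n},\qquad s_l=\frac{\mu_l-\mu}{\ga},\qquad
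\kappa(s)=\frac12\log\Big(1+\frac4{s^2}\Big),\qquad a_i=\kappa(r_i/\ga).$$
The sequence $a_i$ is nonincreasing.

For $z,w$ in the right half-plane we have
\begin{equation}\label{green}
\log\Big|\frac{z+\bar w}{z-w}\Big|=\frac12\log\Big(1+\frac{4\Re z\,\Re w}{|z-w|^2}\Big).
\end{equation}
For $l,l'$ in the window, $\ga_l=\ga(1+O(\ep))$ and $\la_l-\la_{l'}=(i+O(\ep))(\mu_l-\mu_{l'})$. Therefore
\begin{equation}\label{pair}
\Big|\frac{\zeta_l-\zeta_{l'}}{1-\bar\zeta_{l'}\zeta_l}\Big|
=\Big|\frac{\la_l-\la_{l'}}{\la_l+\bar\la_{l'}}\Big|=e^{-\kappa(s_l-s_{l'})+O(\ep)} .
\end{equation}
Both sides vanish if $\mu_l=\mu_{l'}$. In particular $|\zeta_{l_i}|=e^{-a_i+O(\ep)}$.

\begin{lemma}\label{sums}
(1) The sum of $\log(1/|\zeta_k|)$ over all $k\in\bK$ outside the window is $o(\ga)$.

(2) If all multiplicities are at most $m$, then
$$\sum_{1\le i\le K/m}a_{im}=\frac{|\Omega|}{2m}\ga+\Gamma_m(n)+o(\ga).$$
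\end{lemma}

\noindent{\bf Proof:} (1) By \eqref{green}, each term is at most $2\ga\Re\la_k/|\la_k-\la_n|^2$. Consider first the $k>0$ with $|\mu_k-\mu|\le\mu/2$. Here $|\la_k-\la_n|\ge|\mu_k-\mu|>\ga\log\mu$, and each interval of length $\ga$ contains $O(\ga)$ of the $\mu_k$. These terms contribute $O(\ga/\log\mu)$. For all other $k$ we have $|\la_k-\la_n|\ge(\mu+\mu_{|k|})/C$, and their contribution is at most
$$C\ga\sum_l\frac{\mu_l^\al}{(\mu+\mu_l)^2}=O(\ga\mu^{\al-1}).$$

(2) Since $\kappa'(s)=-4/(s(s^2+4))$, the sum equals
$$\int_0^\infty\Big\lfloor\frac{\min(\nu(r),K)}m\Big\rfloor\frac{4\ga^2}{r^2+4\ga^2}\,\frac{dr}r .$$
We have $\Gamma_m(n)=\int_0^1\lfloor\nu(r)/m\rfloor\,dr/r$, so the range $r<1$ gives $\Gamma_m(n)+O(\nu(1))$. By \eqref{nu}, the range $1<r<\ga\log\mu$ gives
$$\frac{|\Omega|}{2\pi m}\,\pi\ga(1+o(1))+O(\sqrt\mu\log^2\mu).$$
The remaining range gives at most $K\kappa(\log\mu)=O(\ga/\log\mu)$. $\Box$

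\subsection{Biorthogonal functions}

Let $d_k$ be the distance in $L^2(0,\infty;\bC^m)$ from $e_k$ to the span of the other $e_l$. If $d_k>0$, then $1/d_k$ is the least norm of a function $\theta_k$ with $\int_0^\infty e_l\cdot\theta_k\,dt=\delta_{kl}$ for all $l$. Since the profiles are real, $d_{-n}=d_n$ for large $n$.

All $d_k$ are positive if and only if
\begin{equation}\label{indep}
\text{for each eigenvalue $s$, the vectors $h_l$ with $l\in\bN$, $\mu_l=s$, are linearly independent.}
\end{equation}
Necessity is clear. For sufficiency, take the Laplace transform of $\theta_k$ to be a suitable constant vector times $B(z)/(z+1)$, where $B$ is the Blaschke product with zeros $\la_l\ne\la_k$.

\begin{prop}\label{half}
If \eqref{indep} fails, then $T_0=\infty$. If it holds, then
$$T_0=\limsup_{n\to\infty}\frac{\log(1/d_n)}{\ga_n}.$$
\end{prop}

\noindent{\bf Proof:} Suppose \eqref{moment} is solvable for every $y$. By the closed graph theorem, its solution of least norm depends boundedly on $y$. Taking unit vectors for $y$, we get $1/d_k\le Ce^{T\Re\la_k}$. This proves the first claim, and shows that $T_0$ is at least the upper limit.

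Assume \eqref{indep}. The upper limit is nonnegative, because $d_n\le\|e_n\|$. Let $\tau$ exceed it, and let $\tau<\tau'<T$. For a finite sum $x=\sum x_ke_k$, put $|x|_\tau=\max_k|x_k|e^{-\tau\Re\la_k}$. Then
\begin{equation}\label{two}
|x|_\tau\le C_1\|x\|_{L^2(0,\infty)},\qquad
\|x\|_{L^2(\tau',\infty)}\le|x|_\tau\sum_{k:\,x_k\ne0}\|e_k\|e^{-(\tau'-\tau)\Re\la_k}.
\end{equation}
The last series converges when taken over all of $\bK$. Choose a finite set $J=\{k:\Re\la_k\le R_0\}$ such that the sum over $k\notin J$ is at most $1/(2C_1)$. For sums with no terms from $J$ we obtain
\begin{equation}\label{tail}
|x|_\tau\le2C_1\|x\|_{L^2(0,\tau')}.
\end{equation}

In general, write $x=x'+x''$, where $x'$ consists of the terms from $J$. Let $\mathcal T$ be the shift $x(t)\mapsto x(t+s)$, where $s>0$ and $s|J|\le T-\tau'$. The operator $\prod_{l\in J}(1-e^{s\la_l}\mathcal T)$ annihilates $x'$, and multiplies the coefficients of $x''$ by numbers bounded away from zero. So \eqref{tail} gives $|x''|_\tau\le C\|x\|_{L^2(0,T)}$.

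By \eqref{two}, it follows that $\|x'\|_{L^2(\tau',T)}\le C\|x\|_{L^2(0,T)}$. The functions $e_l$, $l\in J$, are analytic and linearly independent, so they are linearly independent on $(\tau',T)$. We conclude that $|x|_\tau\le C\|x\|_{L^2(0,T)}$ for all finite sums.

By the Hahn--Banach theorem there is a family $\{g_k\}$ biorthogonal to $\{e_k\}$ on $(0,T)$, with $\|g_k\|\le Ce^{\tau\Re\la_k}$. The series $v=\sum e^{-\la_kT}y_kg_k$ converges and solves \eqref{moment}. $\Box$

\subsection{Colourings and the asymptotics of $d_n$}

In this subsection we assume \eqref{indep}. Then all multiplicities are at most $m$, and $a_i<\infty$ for $i\ge m$.

Let $\mathcal H$ be the Hardy space of $\bC^m$-valued functions on the unit disk. We say that $F\in\mathcal H$ is \emph{admissible} for $S\subset\bK$ if $h_k\cdot F(\zeta_k)=0$ for all $k\in S$. For $n\notin S$ put
$$d(S)=\sup\{|h_n\cdot F(0)|:\ \|F\|\le1,\ F\text{ admissible for }S\}.$$
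Writing a Laplace transform as $\frac{\sqrt{2\ga}}{z+\bar\la_n}F\big(\frac{z-\la_n}{z+\bar\la_n}\big)$ identifies $L^2(0,\infty;\bC^m)$ isometrically with $\mathcal H$. Hence $d(\bK\setminus\{n\})=\sqrt{2\ga}\,d_n$. Multiplication by a scalar Blaschke product shows that
\begin{equation}\label{remove}
d(S')\prod_{k\in S\setminus S'}|\zeta_k|\le d(S)\le d(S'),\qquad S'\subset S .
\end{equation}

For $l$ in the window, consider the functionals
$$\ell_{l,j}(F)=(1-|\zeta_l|^2)^{1/2}F^j(\zeta_l),\qquad \ell_l=\sum_jh_l^j\ell_{l,j}.$$
Let $S$ be a subset of the window. A \emph{colouring} of $S$ is a map $\om:S\to\{1,\dots,m\}$. In the exterior algebra of the dual space of $\mathcal H$,
\begin{equation}\label{expand}
W_S:=\bigwedge_{l\in S}\ell_l=\sum_\om\Big(\prod_{l\in S}h_l^{\om(l)}\Big)W_\om,\qquad
W_\om=\bigwedge_{l\in S}\ell_{l,\om(l)} .
\end{equation}
The number $\|W_S\|^2$ is the Gram determinant of the $\ell_l$. Functionals $\ell_{l,j}$ with different $j$ are orthogonal. So Cauchy's determinant formula and \eqref{pair} give
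\begin{equation}\label{cauchy}
\|W_\om\|=e^{-E(\om)+O(|S|\ga\mu^{-\beta})},\qquad
E(\om)=\sum_{l<l',\ \om(l)=\om(l')}\kappa(s_l-s_{l'}).
\end{equation}
Let $E(S)=\min_\om E(\om)$. Since $|h_l|\le\mu^C$, we always have
\begin{equation}\label{upper}
\|W_S\|\le\exp\big(-E(S)+C|S|\ga\mu^{-\beta}\big).
\end{equation}
Our main estimate applies whenever this bound is nearly attained.

\begin{prop}\label{key}
Assume \eqref{indep}. Suppose that for all large $n$ and all shells $S$,
\begin{equation}\label{V}
\|W_S\|\ge\exp\big(-E(S)-C|S|\ga\mu^{-\beta}\big).
\end{equation}
Then
$$\log\frac1{d_n}=(1+o(1))\Big(\frac{|\Omega|}{2m}\ga_n+\Gamma_m(n)\Big),$$
and consequently $T_0=|\Omega|/(2m)+c_m$.
\end{prop}

Before the proof we compute $E(S)$. The function $\kappa$ is convex on $(0,\infty)$, so $d\sigma=\kappa''(t)\,dx\,dt$ is a positive measure on the set of intervals $I=[x,x+t]$. Integration by parts gives
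\begin{equation}\label{sigma}
\sigma\{I:s,s'\in I\}=\kappa(s-s'),\qquad
\sigma\{I:s\in I,\ |I|\ge t\}=\kappa(t)-t\kappa'(t)\le\kappa(t)+1 .
\end{equation}
Let $N(I)$ be the number of $l\in S$ with $s_l\in I$, and let $N_j(I)$ be the number of those with colour $j$. Then
$$E(\om)=\int\sum_j\binom{N_j(I)}2\,d\sigma(I),\qquad
\sum_j\binom{N_j}2=\frac{N^2}{2m}-\frac N2+\frac12\sum_j\Big(N_j-\frac Nm\Big)^2 .$$
For given $N$, the sum is least when the $N_j$ differ by at most one. Call this least value $\phi(N)$. Then $\phi(N+1)-\phi(N)=\lfloor N/m\rfloor$, and
\begin{equation}\label{square}
-\frac m2\le\sum_j\binom{N_j}2-\phi(N)-\frac12\sum_j\Big(N_j-\frac Nm\Big)^2\le0 .
\end{equation}
If we colour $S$ cyclically, in order of increasing eigenvalues, the least value is attained on every interval at once. Hence
\begin{equation}\label{ES}
E(S)=\int\phi(N(I))\,d\sigma(I).
\end{equation}
This is finite, since the cyclic colouring gives different colours to equal eigenvalues.

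\medskip
\noindent{\bf Proof of Proposition \ref{key}:} Put $M=\ga+\sum_{1\le i\le K/m}a_{im}$. By Lemma \ref{sums}, \eqref{remove} and Proposition \ref{half}, it suffices to prove that
\begin{equation}\label{goal}
-\log d(S_{0,Q})=\sum_{1\le i\le Q/m}a_{im}+o(M)
\end{equation}
for $Q=K$. We prove this directly for small $Q$, and then reduce the case $Q=K$ to that one. All error terms below are uniform in $Q$.

\medskip
{\it Step 1. The case $Q\le\mu^{3\beta/4}$.} Let $S=S_{0,Q}$. Then $d(S)$ is the distance from $\ell_n$ to the span of $\{\ell_l:l\in S\}$, so $d(S)=\|W_{S\cup\{n\}}\|/\|W_S\|$. By \eqref{upper}, \eqref{V} and \eqref{ES},
$$-\log d(S)=\int_{I\ni0}\Big\lfloor\frac{N(I)}m\Big\rfloor d\sigma+o(\ga)
=\sum_{1\le i\le Q/m}\sigma\{I\ni0:N(I)\ge im\}+o(\ga).$$
Put $t=r_{im}/\ga$. The $i$-th set contains every interval $I\supset[-t,t]$, and all its intervals have length at least $t$. By \eqref{sigma}, its measure lies between $\kappa(2t)\ge a_{im}-\log2$ and $a_{im}+1$. This proves \eqref{goal} in this case.

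\medskip
{\it Step 2. Choice of a cut.} Let $\mu^{3\beta/4}<Q\le K$. By monotonicity, $\sum_{i=m}^Ka_i\le mM$. The sum of $1/i$ over $[Q\mu^{-\beta/2},Q\mu^{-\beta/4}]$ is asymptotic to $\frac\beta4\log\mu$. So this range contains an integer $q\ge m$ with $qa_q\le CM/\log\mu$. Set
$$S=S_{q,Q},\qquad U=\sum_{q<i\le Q}a_i,\qquad R=e^{-a_q}/\mu .$$
Since $q\log\mu=o(\ga)$, we have
\begin{equation}\label{cheap}
q\log(4/R)=o(M).
\end{equation}
Let $b_w(\zeta)=(\zeta-w)/(1-\bar w\zeta)$. If $|w|\le R$ and $l\in S$, then $|w|\le2|\zeta_l|/\mu$, and so
\begin{equation}\label{bw}
|b_w(\zeta_l)|=e^{-\kappa(s_l)+O(\ep)} .
\end{equation}

\medskip
{\it Step 3. Admissible functions are small near the origin.} We claim that if $F$ is admissible for $S$ and $\|F\|\le1$, then
\begin{equation}\label{small}
|F(w)|\le e^{-U/m+o(M)},\qquad|w|\le R .
\end{equation}
We estimate the component $F^1$; the others are treated in the same way. Let $k_w$ be the normalized reproducing kernel of the scalar Hardy space. The functionals
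$$\psi_i(G)=\langle G^1,b_w^ik_w\rangle,\qquad0\le i<q,$$
are orthonormal, and their common kernel consists of the $G$ with $G^1$ divisible by $b_w^q$. We compute the norm of $W_S\wedge\psi_0\wedge\dots\wedge\psi_{q-1}$ in two ways.

First, it is $\|W_S\|$ times the norm of the exterior product of the $\psi_i$ restricted to the admissible functions. The functions $b_w^iF$, $0\le i<q$, are admissible and have norm at most one. The matrix $[\psi_i(b_w^{i'}F)]$ is triangular, and each diagonal entry is $(1-|w|^2)^{1/2}F^1(w)$. The norm of the restricted product is at least the modulus of the determinant of this matrix.

Second, it is the norm of the exterior product of the $\ell_l$ restricted to the common kernel of the $\psi_i$. Multiplication by $b_w^q$ is an isometry. So this norm is $\|W_S'\|$, where $W_S'$ is given by \eqref{expand} with $h_l^1$ replaced by $b_w(\zeta_l)^qh_l^1$. Hence
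\begin{equation}\label{jet}
\big((1-|w|^2)^{1/2}|F^1(w)|\big)^q\,\|W_S\|\le\|W_S'\| .
\end{equation}

By \eqref{expand}, \eqref{cauchy} and \eqref{bw},
\begin{equation}\label{Wprime}
\log\|W_S'\|\le-\min_\om\Big(E(\om)+q\sum_{\om(l)=1}\kappa(s_l)\Big)+CQ\ga\mu^{-\beta}.
\end{equation}
Here $\sum_{\om(l)=1}\kappa(s_l)=\int_{I\ni0}N_1\,d\sigma$, and similarly $U=\int_{I\ni0}N\,d\sigma$. Completing the square in \eqref{square}, we get
$$\sum_j\binom{N_j}2+qN_1\ge\phi(N)+\frac{qN}m-q^2 .$$
We use this inequality for the intervals with $0\in I$ and $N(I)\ge1$. Each of them contains $[0,r_q/\ga]$ or $[-r_q/\ga,0]$, so they have total measure at most $2a_q$. For all other intervals we use $\sum_j\binom{N_j}2\ge\phi(N)$. It follows that the minimum in \eqref{Wprime} is at least $E(S)+qU/m-2q^2a_q$. Now \eqref{jet} and \eqref{V} give
$$\log|F^1(w)|\le-\frac Um+2qa_q+C\,\frac Qq\,\ga\mu^{-\beta}+1 .$$
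Since $Q/q\le\mu^{\beta/2}$, this proves \eqref{small}.

\medskip
{\it Step 4. A Blaschke--Potapov product.} Start from the $m\times m$ matrix $\Theta=\mathrm{Id}$ and go through the $l\in S$ one at a time. If the row $v=h_l^T\Theta(\zeta_l)$ is nonzero, multiply $\Theta$ on the right by $\mathrm{Id}-\Pi+b_{\zeta_l}\Pi$, where $\Pi=v^*v/|v|^2$. The result is a rational matrix function, contractive in the disk, with $h_l^T\Theta(\zeta_l)=0$ for all $l\in S$. For $|w|\le R$,
$$|\det\Theta(w)|\ge\prod_{l\in S}|b_w(\zeta_l)|=e^{-U+o(\ga)} .$$
The columns of $\Theta$ satisfy \eqref{small}. Since $\|\Theta^{-1}\|\le\|\Theta\|^{m-1}/|\det\Theta|$, we obtain
\begin{equation}\label{inverse}
\|\Theta(w)^{-1}\|\le e^{U/m+o(M)},\qquad|w|\le R .
\end{equation}

\medskip
{\it Step 5. Removing the shell.} Let $S'=\{l\in S_{0,q}:|\zeta_l|\le R/2\}$. For $G$ holomorphic near the disk $|w|\le R$, let $LG$ be its Lagrange interpolation polynomial at the distinct points of $\{0\}\cup\{\zeta_l:l\in S'\}$. There are at most $q+1$ nodes. Hermite's integral formula and \eqref{cheap} give
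$$\max_{|\zeta|=1}|LG|\le C(4/R)^{q+1}\max_{|w|=R}|G|\le e^{o(M)}\max_{|w|=R}|G| .$$

Let $\|F\|\le1$. If $F$ is admissible for $S'\cup S$, then $LF$ is admissible for $S'$, and $\|LF\|\le e^{-U/m+o(M)}$ by \eqref{small}. If $F$ is admissible for $S'$, then $\Theta\,L(\Theta^{-1}F)$ is admissible for $S'\cup S$, and its norm is at most $e^{U/m+o(M)}$ by \eqref{inverse}. Neither operation changes the value at $0$. Hence
$$d(S'\cup S)=d(S')\,e^{-U/m+o(M)} .$$
By \eqref{remove} and \eqref{cheap}, we may replace $S'$ by $S_{0,q}$ on both sides. By Abel summation, $U/m$ differs from $\sum_{q<im\le Q}a_{im}$ by at most $2a_q=o(M)$. Thus \eqref{goal} for $Q$ follows from \eqref{goal} for $q$.

Since $q\le Q\mu^{-\beta/4}$ and $K\le\mu$, at most $4/\beta$ such reductions lead from $Q=K$ to the case of Step 1. $\Box$

\section{Proof of Theorem \ref{main}}\label{S3}

If some multiplicity exceeds $m$, then \eqref{indep} fails and $T_0=c_m=\infty$. We therefore assume that all multiplicities are at most $m$. In each part it remains to verify \eqref{indep} and \eqref{V}.

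We will use the Lebeau--Robbiano spectral inequality, which holds for our domains by \cite[Theorem 3]{AEWZ}. For each disk $B\subset\Omega$ there is $C$ such that
\begin{equation}\label{LR}
\|v\|_{L^2(\Omega)}\le Ce^{C\sqrt s}\|v\|_{L^2(B)},\qquad v\in\mathrm{span}\{\f_l:\mu_l\le s\},\quad s>0.
\end{equation}

For a shell $S$ and a colouring $\om$ with $E(\om)<\infty$, set
\begin{equation}\label{P}
P=\frac{\langle W_S,W_\om\rangle}{\|W_\om\|^2}=\sum_{\om'}t_{\om'}\prod_{l\in S}h_l^{\om'(l)} .
\end{equation}
The coefficients $t_{\om'}$ do not depend on the profiles. We have $t_\om=1$, and $t_{\om'}=0$ unless $\om'$ uses each colour as many times as $\om$ does. By \eqref{cauchy},
\begin{equation}\label{WP}
\|W_S\|\ge|P|\exp\big(-E(\om)-C|S|\ga\mu^{-\beta}\big).
\end{equation}

\medskip
\noindent{\bf Proof of part A.}

Let $v$ be a real unit vector in the span of $\{\f_l:\mu_l\le2\mu\}$. By \eqref{gauss} and \eqref{LR}, the variance of $\langle h^j,v\rangle$ is
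$$\sum_le^{-2\sqrt{\mu_l}}\langle\chi_jv,\f_l\rangle^2\ge e^{-2\sqrt{2\mu}}\langle\chi_jv,v\rangle^2\ge\varsigma^2,\qquad\varsigma=e^{-C\sqrt\mu}.$$
So the Gaussian vector $(h_l^j:\mu_l\le2\mu,\ j\le m)$ has covariance at least $\varsigma^2\mathrm{Id}$. In particular it has a density, and \eqref{indep} holds almost surely. This vector has the same law as $(\tilde h_l^j+\varsigma x_l^j)$, where the $x_l^j$ are independent standard Gaussian variables, independent of $\tilde h$.

Let $\om$ be the cyclic colouring of $S$, so that $E(\om)=E(S)$. Fix all variables except the $x_l^{\om(l)}$, $l\in S$. Then $P$ is affine in each remaining variable, and the coefficient of their product is $\varsigma^{|S|}$. For a standard Gaussian $x$ and complex $a,b$ we have $\mathbb E|ax+b|^{-1/2}\le C_0|a|^{-1/2}$. Integrating in one variable at a time, we get
$$\mathbb E|P|^{-1/2}\le(C_0\varsigma^{-1/2})^{|S|}.$$
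By Markov's inequality, $|P|\ge n^{-8}(\varsigma/C_0^2)^{|S|}$ except with probability at most $n^{-4}$.

For each $n$ there are $O(n^2)$ shells. By the Borel--Cantelli lemma, almost surely $|P|\ge e^{-C|S|\sqrt\mu}$ for all large $n$ and all shells. With \eqref{WP}, this gives \eqref{V}.

\medskip
\noindent{\bf Proof of part B.}

Eigenfunctions are analytic, so \eqref{indep} holds for almost every $\xi$. There is only one colouring, and $P=\prod_{l\in S}\f_l(\xi)$. Thus it suffices to show that for almost every $\xi$,
\begin{equation}\label{point}
|\f_l(\xi)|\ge e^{-C\sqrt{\mu_l}\log l}\quad\text{for all large }l .
\end{equation}

Let $B$ be a disk whose radius $R$ is small compared with its distance to $\pa\Omega$. The function $\f_l(x)e^{y\sqrt{\mu_l}}$ is harmonic in $\Omega\times\bR$. Hence $\f_l$ extends holomorphically to the concentric ball of radius $20R$ in $\bC^2$, and is bounded there by $e^{C\sqrt{\mu_l}}$. By \eqref{LR}, there is $x_l\in B$ with $|\f_l(x_l)|\ge e^{-C\sqrt{\mu_l}}$.

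We recall Cartan's estimate \cite[Ch.~I, Theorem 11]{Lev}. Suppose $g$ is holomorphic in $|z|\le2er$, $g(0)=1$, and $0<\delta<1$. Then
$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\delta}\Big)\log\max_{|w|\le2er}|g(w)|$$
for all $|z|\le r$ outside a family of disks with sum of radii at most $4\delta r$.

Apply this to $g(z)=\f_l(x_l+z\vartheta)/\f_l(x_l)$ for each real unit vector $\vartheta$, with $r=2R$ and $\delta=l^{-2}$. In polar coordinates about $x_l$, we see that the inequality in \eqref{point} fails on a subset of $B$ of area $O(l^{-2})$. The Borel--Cantelli lemma gives \eqref{point} almost everywhere in $B$, and countably many such disks cover $\Omega$.

\medskip
\noindent{\bf Proof of part C.}

Here
$$\f_l=\frac2{\sqrt{L_1L_2}}\sin\frac{\pi p_lx_1}{L_1}\sin\frac{\pi p_l'x_2}{L_2},\qquad
\mu_l=\Big(\frac{\pi p_l}{L_1}\Big)^2+\Big(\frac{\pi p_l'}{L_2}\Big)^2,$$
with $(p_l,p_l')\in\bN^2$. The hypothesis on $L_1^2/L_2^2$ gives $\mu_{l+1}-\mu_l\ge C^{-1}l^{-C}$. So the spectrum is simple, and \eqref{indep} holds for almost all positions. Also $\Gamma_m(n)\le C\nu(1)\log\mu=o(\ga)$, so $c_m=0$.

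The cyclic colouring is now of no help, since we cannot rule out cancellation of its term. We use a colouring which is almost as good and whose term cannot cancel. Let $z_0=\infty$ and $z_j=\sqrt\mu\cos(j\pi/(2m))$ for $1\le j\le m$. Set
$$\om(l)=j\quad\text{if}\quad z_j<\pi p_l/L_1\le z_{j-1}.$$

We first estimate $E(\om)$ on a shell $S$. The $l\in S$ with $s_l\in I$ correspond to the lattice points $(\pi p/L_1,\pi p'/L_2)$ in at most two quarter annuli, of total area $O(\ga\log\mu)$. The colouring cuts each quarter annulus into $m$ pieces. Their areas agree up to a factor $1+O(\ep)$, and their perimeters are $O(\sqrt\mu)$. Comparing numbers of lattice points with areas, we get
$$|N_j(I)-N(I)/m|\le C(\sqrt\mu+\ep\ga\log\mu)\le C\ga\mu^{-\beta}/\log\mu .$$
By \eqref{square}, the difference $\sum_j\binom{N_j}2-\phi(N)$ is at most $CN\ga\mu^{-\beta}/\log\mu$. It vanishes unless $N(I)\ge2$, which forces $|I|\ge\mu^{-C}$. By \eqref{sigma}, the integral of $N$ over such intervals is $O(|S|\log\mu)$. Hence
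\begin{equation}\label{Eom}
E(\om)\le E(S)+C|S|\ga\mu^{-\beta}.
\end{equation}

Next, write $\xi_j=(L_1X_j/\pi,L_2Y_j/\pi)$. Then $P$ is a trigonometric polynomial in the $2m$ variables $X_j,Y_j$, of degree at most $D=\lceil C|S|\sqrt\mu\,\rceil$ in each. Consider its coefficient at
$$\exp\Big(i\sum_{l\in S}\big(p_lX_{\om(l)}+p_l'Y_{\om(l)}\big)\Big).$$
A colouring $\om'$ in \eqref{P} contributes only if $\sum_{\om'(l)=j}\pm p_l=\sum_{\om(l)=j}p_l$ for all $j$, for some choice of signs. Summing over $j$ shows that all signs are positive, and the same holds for the signs of the $p_l'$.

The first colour classes of $\om'$ and $\om$ thus have the same size and the same sum of the $p_l$. On the first class of $\om$ the $p_l$ are strictly larger than elsewhere, so the two classes coincide. Repeating the argument gives $\om'=\om$. The coefficient therefore has modulus $\Lambda=(2\sqrt{L_1L_2})^{-|S|}$.

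Finally, let $g(z)=g_0\prod_i(z-w_i)$ be a polynomial of degree at most $2D$, and let $b$ be any of its coefficients. Then $|b|\le2^{2D}|g_0|\prod_i\max(1,|w_i|)$. The mean of $(|z-w|/\max(1,|w|))^{-1/2}$ over $|z|=1$ is bounded uniformly in $w$. So by H\"older's inequality, the mean of $|g|^{-1/(4D)}$ over the circle is at most $C|b|^{-1/(4D)}$, with $C$ absolute.

Applying this in each variable in turn, we see that the mean of $|P|^{-1/(4D)}$ over the torus is at most $C^{2m}\Lambda^{-1/(4D)}$. Hence $|P|\ge\Lambda n^{-16D}$ outside a set of positions of measure $O(n^{-4})$. As in part A, for almost all positions we get $|P|\ge e^{-C|S|\sqrt\mu\log\mu}$ for all large $n$ and all shells. Together with \eqref{WP} and \eqref{Eom}, this gives \eqref{V}. $\Box$

\section{Arbitrary profiles. The proof of Theorem \ref{neg}}\label{S4}

\noindent{\bf Proof of parts A and B.}

Suppose that each state $(0,\f_n)$ is steered to zero in time $T$ by a control $f_n$, and let $F_n(\la)=\int_0^Te^{\la t}f_n(t)\,dt$. Multiplying \eqref{ode} by $e^{\la t}$ and integrating by parts, we get
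\begin{equation}\label{spec}
h_l\cdot F_n(\la)=-\delta_{ln}\quad\text{whenever}\quad\la^2-2\ga_l\la+\mu_l^2=0 .
\end{equation}
Let $V(\la)\subset\bC^m$ be the span of all the $F_n(\la)$, and let $r\ge1$ be its largest dimension. Choose $n_1,\dots,n_r$ and an $r\times r$ minor $\Phi$ of the matrix $[F_{n_1},\dots,F_{n_r}]$ which is not identically zero. Then $\Phi$ is entire, and
\begin{equation}\label{type}
|\Phi(\la)|\le Ce^{mT\max(\Re\la,0)} .
\end{equation}

Suppose $\la$ is a root of the quadratic in \eqref{spec} for $q$ indices $l\notin\{n_1,\dots,n_r\}$. By \eqref{spec}, these $h_l$ are linearly independent as functionals on $V(\la)$, and they annihilate the $F_{n_i}(\la)$. So the matrix has rank at most $r-q$ at $\la$, and $\Phi$ vanishes there to order at least $q$.

Let $\al<1$. All but finitely many $l$ give two distinct roots of modulus $\mu_l$. So $\Phi$ has at least $2\#\{l:\mu_l\le s\}-C$ zeros in $|\la|\le s$. By Jensen's formula and \eqref{type},
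$$\int_1^R2\,\#\{l:\mu_l\le s\}\,\frac{ds}s\le\frac{mT}\pi R+O(\log R).$$
In dimension two, \eqref{weyl} gives $T\ge|\Omega|/(2m)$. In dimension three or more, Weyl's law makes the left side grow at least like $R^{3/2}$, which is a contradiction.

Let $\al\in[1,2]$, and let $z_l$ be a root of least modulus of the $l$-th quadratic. If $z_l$ is not real, then $|z_l|=\mu_l$ and $\Re z_l=\ga_l\ge\mu_l/C$. If it is real, then $\mu_l^{2-\al}/\rho\le z_l\le\mu_l$. In both cases
$$\frac{\Re z_l}{1+|z_l|^2}\ge\frac1{C\mu_l}.$$
In dimension two or more, $\sum1/\mu_l=\infty$. So the zeros of $e^{-mT\la}\Phi(\la)$ violate the Blaschke condition, although this function is bounded in the right half-plane. This is again a contradiction.

\medskip
\noindent{\bf Proof of part C.}

We may assume $T_0<\infty$. Let $\tau>T_0$. By Proposition \ref{half}, \eqref{indep} holds and there are biorthogonal functions on the half-line with $\|\theta_l\|\le Ce^{\tau\ga_l}$. Let $\hat\theta_l$ be their Laplace transforms.

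Take $n$ large, and use the notation of Section \ref{freq}. We may assume $r_m<1$, since otherwise $\Gamma_m(n)=0$. Let $Q=\nu(1)=o(\ga)$, $S=\{l_0,\dots,l_Q\}$ and $w=\la_n+r_m$. Since $\la_l-\la_n=(i+o(1))(\mu_l-\mu)$ on $S$, we have, with $r_0=0$,
\begin{equation}\label{wdist}
\tfrac12\max(r_m,r_i)\le|w-\la_{l_i}|\le2\max(r_m,r_i),\qquad 0\le i\le Q.
\end{equation}
Consider the matrix function
$$G(z)=\mathrm{Id}-\sum_{l\in S}\frac{z-w}{\la_l-w}\,\hat\theta_l(z)h_l^T .$$
It satisfies $G(w)=\mathrm{Id}$ and $h_l^TG(\la_l)=0$ for $l\in S$. By \eqref{indep}, the quotient $\det G(z)/\prod_{l\in S}(z-\la_l)$ is holomorphic in the right half-plane.

On the circle $|z-\la_n|=3$ we have $|z-\la_l|\ge1$ and $\|G(z)\|\le\mu^Ce^{\tau\ga}/r_m$. The maximum principle at $z=w$ and \eqref{wdist} give
$$2^{-Q-1}r_m^{-m}\prod_{i=m}^Qr_i^{-1}\le\big(\mu^Ce^{\tau\ga}/r_m\big)^m .$$
Hence $\Gamma_m(n)\le\sum_{i=m}^Q\log(1/r_i)\le m\tau\ga+o(\ga)$, and so $c_m\le m\tau$. $\Box$

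\section{Conclusion}

For $\al\in(1/2,1)$ and nonresonant $\rho$, the least number of scalar controls needed to stop a plate is $\min\{m:c_m<\infty\}$. The minimal time for typical localized profiles is determined by the spectrum, and does not depend on the size or position of the actuators. The upper threshold $\al=1$ is sharp, and plays the role that $\al=3/2$ plays for the beam.

Several questions remain open. We do not decide controllability at $T=T_0$, and we do not estimate the cost as $T$ decreases to $T_0$. When $0<c_m<\infty$, we do not claim that random profiles are the fastest ones. For $\al\le1/2$, the damping no longer dominates either the remainder in \eqref{weyl} or the loss in \eqref{LR}, and we have only the negative results of Theorem \ref{neg}, parts A and B. Finally, to extend part C of Theorem \ref{main} to other domains, it would be enough to verify \eqref{indep} and \eqref{V} for point forces.

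\section{Appendix}

We show that $c_m=0$ for a typical domain. Let $\Omega_0$ be a bounded connected $C^\infty$ domain with closure in $(-L,L)^2$. Let $Y_1,Y_2,\dots$ list the vector fields with one component zero and the other equal to $\cos(p\cdot x/L)$ or $\sin(p\cdot x/L)$, $p\in\bZ^2$, in order of nondecreasing $|p|$. For independent $t_k$, uniformly distributed in $[-1,1]$, put
$$\Psi_t(x)=x+\sum_kt_k\varepsilon_kY_k(x),\qquad\varepsilon_k=\varepsilon e^{-\log^2k},\qquad\Omega_t=\Psi_t(\Omega_0).$$
We take $\varepsilon>0$ so small that $\|D\Psi_t-\mathrm{Id}\|\le1/2$. Then the $\Psi_t$ are diffeomorphisms, with derivatives of each order bounded uniformly in $t$.

\begin{lemma}
Almost surely, the spectrum of $\Omega_t$ is simple and $\mu_{n+1}-\mu_n\ge e^{-C\log^2n}$ for all large $n$. Consequently $c_m=0$ for all $m$ and all $\al>1/2$.
\end{lemma}

\noindent{\bf Proof:} The second claim follows from the first, since $\Gamma_m(n)\le C\nu(1)\log^2n=o(\ga_n)$. Let $g=\mu_{n+1}-\mu_n$. By the Borel--Cantelli lemma, it suffices to prove
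\begin{equation}\label{gapprob}
\mathbb P(g\le\delta)\le C\delta e^{C\log^2n},\qquad0<\delta\le1 .
\end{equation}

Fix $k$, and vary only $s=t_k$. The unitary map $u\mapsto(\det D\Psi_t)^{1/2}u\circ\Psi_t$ carries the Dirichlet form of $\Omega_t$ to a form $\mathcal A$ on $H_0^1(\Omega_0)$. Its derivatives in $s$ satisfy $|\mathcal A'|+|\mathcal A''|\le C\mathcal A$, uniformly in $k$ and $t$.

The sum $\Sigma_n=\mu_1+\dots+\mu_n\le Cn^2$ is the minimum of $\sum_{j\le n}\mathcal A(v_j,v_j)$ over orthonormal systems. Hence $|\Sigma_n'|\le Cn^2$, and $\Sigma_n-Cn^2s^2$ is concave. Since $g=\Sigma_{n+1}-2\Sigma_n+\Sigma_{n-1}$, both $\Sigma_n'$ and $g'$ have total variation $O(n^2)$. Integrating $g'\,(\min(g,\delta))'$ by parts, we get $\int_{g\le\delta}(g')^2ds\le C\delta n^2$. So the function
$$Z_k=\mathbf 1_{\{g\le\delta\}}\big((g')^2+\delta|\Sigma_n''|+\delta n^2\big),$$
which is defined almost everywhere, satisfies $\mathbb EZ_k\le C\delta n^2$.

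Consider a point with $g\le\delta$ at which $\Sigma_{n-1},\Sigma_n,\Sigma_{n+1}$ have second order expansions in $s$. Let $v_j$ be the images of the $\f_j$ under the unitary map. Using them as a trial system gives
$$g'=\mathcal A'(v_{n+1},v_{n+1})-\mathcal A'(v_n,v_n).$$
Let $b=\mathcal A'(v_n,v_{n+1})$. At the parameter $s+y$, replace $v_n$ in the trial system by $v_n\cos(by/\delta)-v_{n+1}\sin(by/\delta)$. The terms of order $y^2$ give
$$\tfrac12\Sigma_n''\le Cn^2+gb^2/\delta^2-2b^2/\delta\le Cn^2-b^2/\delta .$$
For $v=v_n+iv_{n+1}$, with $\mathcal A'$ extended bilinearly, we conclude that
$$|\mathcal A'(v,v)|^2=(g')^2+4b^2\le CZ_k .$$

Let $\mathbf n$ be the outer normal of $\Omega_t$, and let $Y=\varepsilon_kY_k\circ\Psi_t^{-1}$. Differentiating the form and integrating by parts gives Hadamard's formula
$$\mathcal A'(v_i,v_j)=-\int_{\pa\Omega_t}\pa_{\mathbf n}\f_i\,\pa_{\mathbf n}\f_j\;Y\cdot\mathbf n
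+\frac{\mu_i-\mu_j}2\int_{\Omega_t}Y\cdot(\f_j\nabla\f_i-\f_i\nabla\f_j).$$
For $i,j\in\{n,n+1\}$ the last term is $O(\delta\sqrt n)$. Put $w=\f_n+i\f_{n+1}$ and
$$\mathcal L(X)=\int_{\pa\Omega_t}(\pa_{\mathbf n}w)^2\,(X\circ\Psi_t^{-1})\cdot\mathbf n .$$
We have shown that almost everywhere on $\{g\le\delta\}$,
\begin{equation}\label{LZ}
\varepsilon_k^2|\mathcal L(Y_k)|^2\le CZ_k\quad\text{for all }k .
\end{equation}

On the other hand, Rellich's identity $\int_{\pa\Omega_t}(\pa_{\mathbf n}\f_n)^2\,x\cdot\mathbf n=2\mu_n$ gives $\int_{\pa\Omega_t}|\pa_{\mathbf n}w|^4\ge1/C$. By elliptic regularity, $\|w\|_{C^2(\overline{\Omega_t})}\le Cn^C$ uniformly in $t$. So there is a complex $2\pi L$-periodic field $X$ with $\|X\|_{C^1}\le Cn^C$ and $X\circ\Psi_t^{-1}=(\pa_{\mathbf n}\bar w)^2\mathbf n$ on $\pa\Omega_t$. It satisfies $\mathcal L(X)\ge1/C$.

The norm of $\mathcal L$ on bounded continuous fields is at most $Cn^C$. So we may replace $X$ by a Fej\'er mean of order polynomial in $n$, and keep $|\mathcal L(X)|\ge1/(2C)$. Hence $|\mathcal L(Y_k)|\ge C^{-1}n^{-C}$ for some $k\le Cn^C$. By \eqref{LZ},
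$$\sum_{k\le Cn^C}Z_k\ge C^{-1}e^{-C\log^2n}$$
almost everywhere on $\{g\le\delta\}$. Taking expectations gives \eqref{gapprob}. $\Box$

\begin{thebibliography}{99}

\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences, J. Funct. Anal. 267 (2014), 2077--2151.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014), 2433--2475; arXiv:1202.4876.

\bibitem{AE2} S. Avdonin and J. Edward, Null-controllability for the beam equation with structural damping. Part 2: Integration by parts for fractional Laplacians and boundary control, arXiv:2606.11433.

\bibitem{AE3} S. Avdonin and J. Edward, A symmetry formula for the spectral fractional Laplacian, and applications to boundary controllability for plate equation with structural damping, arXiv:2606.01383.

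\bibitem{AEI} S. Avdonin, J. Edward and S. Ivanov, Null-controllability for the beam equation with structural damping. Part 1. Distributed control, arXiv:2401.14987.

\bibitem{AI} S. Avdonin and S. Ivanov, Families of Exponentials. The Method of Moments in Controllability Problems for Distributed Parameter Systems, Cambridge University Press, 1995.

\bibitem{BCKL} K. Beauchard, Y. Chitour, D. Kateb and R. Long, Spectral controllability for 2D and 3D linear Schr\"odinger equations, J. Funct. Anal. 256 (2009), 3916--3976.

\bibitem{BM} F. Boyer and M. Morancey, Analysis of non scalar control problems for parabolic systems by the block moment method, C. R. Math. 361 (2023), 1191--1248.

\bibitem{CH} R. Courant and D. Hilbert, Methods of Mathematical Physics, Vol. I, Interscience, 1953.

\bibitem{EZ} S. Ervedoza and E. Zuazua, Sharp observability estimates for heat equations, Arch. Ration. Mech. Anal. 202 (2011), 975--1017.

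\bibitem{Har} A. Haraux, S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire, J. Math. Pures Appl. 68 (1989), 457--465.

\bibitem{HJ} A. Haraux and S. Jaffard, Pointwise and spectral control of plate vibrations, Rev. Mat. Iberoamericana 7 (1991), 1--24.

\bibitem{JPP} B. Jacob, J. R. Partington and S. Pott, Tangential interpolation in weighted vector-valued $H^p$ spaces, with applications, arXiv:0806.1168.

\bibitem{Lau} M. Laurent, Linear forms in two logarithms and interpolation determinants, Acta Arith. 66 (1994), 181--199.

\bibitem{Lev} B. Ya. Levin, Distribution of Zeros of Entire Functions, American Mathematical Society, 1964.

\bibitem{Mic} A. M. Micheletti, Perturbazione dello spettro dell'operatore di Laplace, in relazione ad una variazione del campo, Ann. Scuola Norm. Sup. Pisa 26 (1972), 151--169.

\bibitem{Mil} L. Miller, Non-structural controllability of linear elastic systems with structural damping, J. Funct. Anal. 236 (2006), 592--608.

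\bibitem{Ol} G. Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790.

\bibitem{Uh} K. Uhlenbeck, Generic properties of eigenfunctions, Amer. J. Math. 98 (1976), 1059--1078.

\end{thebibliography}

\end{document}
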